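# Small Obfuscated Supervisors Are Hard to Find and to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** An obfuscated supervisor preserves the closed-loop behavior of a given supervisor and is resilient against every covert actuator attacker that reads the control commands. One can be computed whenever one exists, but the known complete procedure does not try to keep it small. This work shows how far that can be repaired. Let $n$ be the number of plant states, $\mathrm{opt}$ the least number of states of an obfuscated supervisor, and $\alpha\in(0,1)$ any constant. Our lower bounds hold for solvable instances with seven events and a one-state original supervisor, where $\mathrm{opt}\le 2^n$. Firstly, if an unobservable event may be controllable without being attackable, it is NP-hard to distinguish $\mathrm{opt}\le n^{\alpha}$ from $\mathrm{opt}\ge 2^{(1-\alpha)n}$. In that setting, under the Exponential Time Hypothesis, there is $\delta>0$ such that no algorithm outputs an obfuscated supervisor, as an explicit automaton, in time $\mathrm{opt}^{\delta\,\mathrm{opt}}\,\mathrm{poly}(n)$. This matches plain enumeration up to the constant $\delta$. Secondly, even if every non-attackable controllable event is observable, deciding $\mathrm{opt}\le K$ for $K$ in binary is NEXPTIME-complete, and approximating $\mathrm{opt}$ within a factor $2^{n^{1-\alpha}}$ is NEXPTIME-hard.

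*Index terms:* Supervisor obfuscation, actuator attack, supervisor reduction, hardness of approximation

## I. Introduction

A supervisor that sends its commands over a network can have them read and altered. One defense is to replace it by a supervisor that has the same effect on the unattacked plant but leaves a covert attacker no way to inflict damage. This is known as supervisor obfuscation. The replacement has to be stored, inspected and deployed, so its number of states matters.

There are two approaches to the problem. Zhu, Lin and Su [1] enumerate behavior-preserving supervisors in order of size and test each one. This returns a smallest solution if there is one, but cannot certify that there is none. Tai, Lin and Su [2], [3] work with a different notion of successful attack and allow unobservable controllable events. They construct a structure that encodes all solutions, and extract one by choosing commands arbitrarily. Their procedure is complete but gives up minimality. Its stated complexity bound is triply exponential, and the tightness of this bound is left open [2, Remark IV.3].

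A standard observer construction lowers the bound to a single exponential (Proposition III.1). This leaves the question of whether the merits of both approaches can be combined in the model of [2]. Can a small solution be found faster than by enumeration? Can a nearly smallest one be found in exponential time?

The closest lower bounds known to us are the following: 1) minimizing an incompletely specified machine [4], finding a smallest automaton consistent with a sample [5], and finding a smallest control equivalent supervisor [6] are NP-hard, 2) the smallest consistent automaton [7] and the smallest stand-alone strategy in a safety game [8] are NP-hard to approximate within any polynomial of the optimum, and 3) supervisors under partial observation may need exponentially many states [9]. In 1) and 2), a solution of polynomial size is always at hand, so the problems lie in NP and exponential gaps cannot occur. The result in 3) concerns worst-case size, and does not say what happens when a small solution exists. In obfuscation, the given supervisor is not itself a solution, and much stronger lower bounds hold. Our contributions are as follows.

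1. We prove that it is NP-hard to distinguish $\mathrm{opt}\le n^\alpha$ from $2^{(1-\alpha)n}\le\mathrm{opt}\le 2^n$ (Theorem IV.1). Unless P = NP, the base of the trivial approximation ratio $2^n$ cannot be lowered in polynomial time. Under the Exponential Time Hypothesis, enumeration has the best possible dependence on $\mathrm{opt}$, up to a constant in the exponent, among algorithms that are polynomial in $n$ and output an explicit supervisor (Theorem IV.2). Both results use one controllable event that is neither observable nor attackable, as permitted by [2, Remark III.1].
2. We prove that deciding $\mathrm{opt}\le K$, for $K$ in binary, is NEXPTIME-complete, and remains hard with a gap of $2^{n^{1-\alpha}}$ (Theorem V.1). This needs no such event. As a by-product, the bounded separation problem for two nondeterministic automata, with the bound in binary, is NEXPTIME-complete (Corollary V.1).

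Section II fixes the notation and the two complexity results that we use. Section III presents the model, the upper bounds and a class of test plants. Sections IV and V establish the two contributions, and Section VI concludes. The longer proofs are in the appendices.

## II. Preliminaries

We write $[i:j]=\{i,\dots,j\}$, $\varepsilon$ for the empty string, and $P_{\Sigma'}$ for the natural projection onto $\Sigma'$. For an automaton $A$, the closed and marked languages are $L(A)$ and $L_m(A)$. The synchronous product is denoted by $\|$. A DFA is a complete deterministic finite automaton. An NFA is a nondeterministic one, with one initial state and no $\varepsilon$-moves. For a state $q$ of an NFA $A$, let $d(q)$ be the largest number of successors of $q$ under a single letter, or $1$ if $q$ has no successor. The *weight* of $A$ is $\mathrm{wt}(A)=\sum_q d(q)$.

Hardness refers to polynomial-time many-one reductions. To approximate a number $x$ within a factor $\rho$ is to output a number between $x$ and $\rho x$. The Exponential Time Hypothesis (ETH) states that, for some $\delta>0$, 3-SAT with $N$ variables cannot be solved in time $O(2^{\delta N})$.

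A *$k\times k$ instance* $\Phi$ is a nonempty set of forbidden pairs $((i,v),(j,v'))$ with $i,j,v,v'\in[1:k]$. It is *satisfiable* if there is $\tau\in[1:k]^k$ such that no forbidden pair has both $\tau_i=v$ and $\tau_j=v'$.

**Fact II.1** [10], [11]**:** Satisfiability of $k\times k$ instances is NP-hard. Under ETH, there is $\delta_0>0$ such that it cannot be decided in time $O(k^{\delta_0k})$.

The reduction is from 3-coloring. The $N$ vertices are split into $k$ groups of at most $\log_3k$ vertices, where $k\log k=O(N)$, and the value $\tau_i$ names a coloring of group $i$.

**Fact II.2** [12], [13], see [14, Ch. 11]**:** Every language $\mathcal L$ in NEXPTIME has a polynomial-time verifier with the following properties. On input $I$, it uses $r=\mathrm{poly}(|I|)$ random bits and reads a constant number $\nu\ge1$ of nonadaptively chosen bits of a proof. If $I\in\mathcal L$, some proof is accepted with probability $1$. Otherwise, every proof is accepted with probability at most $1/2$.

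## III. Obfuscated Supervisors and Guards

In this section, we recall the model of [2], record the upper bounds, and restate obfuscation for a class of plants as a problem about DFAs.

### A. Component models

The alphabet is $\Sigma=\Sigma_c\,\dot\cup\,\Sigma_{uc}=\Sigma_o\,\dot\cup\,\Sigma_{uo}$, where $\Sigma_c$ and $\Sigma_o$ are the controllable and the observable events.

*1) Plant:* The plant is a deterministic automaton $G=(Q,\Sigma,\xi,q^{init},Q_d)$ with a partial transition function and damage states $Q_d$. Throughout, $n=|Q|$.

*2) Supervisor:* A supervisor is a deterministic automaton $S=(Q_s,\Sigma,\xi_s,q_s^{init})$ in which every uncontrollable event is defined at every state and every unobservable transition is a self-loop. Initially, and after each observable event, it issues as its command the set of events defined at its current state.

*3) Actuator attacker:* The attacker is a finite automaton that observes the commands and the events of a set $\Sigma_{o,a}$. It decides which events of a set $\Sigma_{c,a}\subseteq\Sigma_c\cap\Sigma_{o,a}$ are enabled. Any other event is enabled exactly when it belongs to the current command. Unobservable events leave the state of $S$ unchanged. The attack is detected when an observable event outside the current command occurs. The attacker is *covert* if no run leads to detection, and *damage-reachable* if some run takes $G$ into $Q_d$.

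**Definition III.1 (Obfuscation):** A supervisor is *resilient* if no attacker against it is both covert and damage-reachable. An *obfuscated supervisor* for $(G,S)$ is a resilient supervisor $S'$ that is *control equivalent* to $S$, that is, $L(G\|S')=L(G\|S)$. The instance is *solvable* if there is one, and then $\mathrm{opt}$ is the least number of states of one. Otherwise $\mathrm{opt}=\infty$.

**Problem 1:** Given a solvable instance, output the transition table of some obfuscated supervisor.

**Problem 2:** Given an instance and an integer $K$ in binary, decide whether $\mathrm{opt}\le K$.

Problem 1 is the synthesis problem [2, Problem 2], with the promise that a solution exists. Problem 2 poses the bounded problem of [1] in the model of [2].

Let $S^+$ be obtained from $S$ by adding a self-loop for each event of $\Sigma_{c,a}\cap\Sigma_{uo}$ wherever that event is undefined.

**Lemma III.1:** $S$ is resilient iff no string of $L(G\|S^+)$ takes $G$ into $Q_d$.

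*Proof:* Under a covert attacker, an event outside the current command must be attackable and unobservable. Hence every string that $G$ executes lies in $L(G\|S^+)$. Conversely, consider the attacker that stores the last command $\gamma$ and enables the attackable events in $\gamma\cup\Sigma_{uo}$. It is covert, and it lets $G$ execute every string of $L(G\|S^+)$. ∎

**Proposition III.1:** For a solvable instance, the following hold, where $\mathrm{poly}$ is a polynomial in the input size.

1. An obfuscated supervisor with at most $|Q_s|2^n$ states can be computed in time $2^n\,\mathrm{poly}$.
2. For a fixed alphabet, a smallest one can be computed in time $\mathrm{opt}^{O(\mathrm{opt})}\,\mathrm{poly}$.

Moreover, Problem 2 is in NEXPTIME.

*Proof:* See Appendix A. ∎

### B. Test plants

From now on,
$$\Delta=\{0,1,a,b\},\qquad \Sigma=\Delta\cup\{u,e,g\},\qquad \Sigma_c=\{e,g\},\qquad \Sigma_{c,a}=\{e\}.$$
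The set $\Sigma_o$ is either $\Delta$ or $\Delta\cup\{g\}$, and $\Sigma_{o,a}$ is any set containing $e$. The original supervisor $S_1$ has one state and enables $\Sigma-\{e\}$.

Let $Y$ be an NFA over $\Delta$, and let $H$ be an NFA over $\Delta\cup\{g\}$ with $L_m(H)\neq\varnothing$. The plant $G(Y,H)$ is constructed as follows.

1. Replace each state $q$ of $Y$ or $H$ by copies $q_1,\dots,q_{d(q)}$, with a $u$-transition from $q_i$ to $q_{i+1}$. If $p$ is the $i$-th $\sigma$-successor of $q$, add a $\sigma$-transition from $q_i$ to $p_1$.
2. Add a new initial state. From it, $u$ leads to the first copy of the initial state of $Y$, and $e$ leads to that of $H$.
3. From the first copy of each marked state of $Y$, let $g$ lead to one new state that has no outgoing transitions.
4. The damage states are the first copies of the marked states of $H$.

This plant is deterministic and has $n=\mathrm{wt}(Y)+\mathrm{wt}(H)+2$ states. Without attack, $S_1$ avoids the damage states. By Lemma III.1, it is not resilient.

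**Definition III.2 (Guard):** A DFA $M$ over $\Delta$ *blocks* a string $z\in(\Delta\cup\{g\})^*$ if $z$ has a prefix $z'g$ with $P_\Delta(z')\notin L_m(M)$. It is a *guard* for $(Y,H)$ if it accepts all of $L_m(Y)$ and blocks all of $L_m(H)$.

**Lemma III.2:** Suppose that $g$ is unobservable, or that $L_m(H)\subseteq\Delta^*g$. Then $\mathrm{opt}$ for $(G(Y,H),S_1)$ is the least number of states of a guard for $(Y,H)$.

*Proof:* See Appendix B. ∎

### C. Main idea

In Section IV, a damage string must pass two obstacles in turn. The first is to carry out an exhaustive search that refutes a $k\times k$ instance. If the instance has a solution, a guard with $O(k)$ states can stop the search when it tries to pass that solution. The second obstacle can always be enforced, but only by a guard with nearly $2^n$ states.

In Section V, we show that a covering number of a succinctly described family is NEXPTIME-hard to approximate within some constant factor. We then build plants with $t$ rewritable registers, for which $\mathrm{opt}$ is the $t$-th power of this number, up to a factor independent of $t$.

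## IV. Lower Bounds for Finding Small Obfuscated Supervisors

In this section $g$ is unobservable. The idea of a system that runs through all assignments, and has a short safety proof when one of them is good, comes from lower bounds for invariant inference [15]. A gap between short certificates and exponentially long ones also underlies the hardness of automating resolution [16]. Here the certificate must be a DFA over four letters. To match enumeration, it must hold an assignment of $k\log k$ bits in only $O(k)$ states.

### A. The first obstacle

Fix a $k\times k$ instance $\Phi$.

**Step 1:** For $i,v\in[1:k]$, define the *instructions* $\mathrm{set}(i,v)=a\langle i,v\rangle$ and $\mathrm{ask}(i,v)=b\langle i,v\rangle$, where
$$\langle i,v\rangle=a^i b\;a^{k+1-i}b\;a^ib\;a^vb\;a^ib .$$
We call the five factors *fields*. The instructions form a prefix code. The index $i$ is repeated so that a guard never has to store two numbers at once.

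Instructions act on a memory $x\in[0:k]^k$ that is initially zero. The instruction $\mathrm{set}(i,v)$ assigns $x_i:=v$ and $x_j:=0$ for all $j>i$. The instruction $\mathrm{ask}(i,v)$ changes nothing, and it is *true* if $x_i=v$.

Let $L_1$ be the set of instruction sequences that end with a true ask. An NFA for $L_1$ guesses an instruction $\mathrm{set}(i,v)$ and remembers $(i,v)$. It checks that every later set has an index larger than $i$, and that the last instruction is $\mathrm{ask}(i,v)$. Its weight is polynomial in $k$.

**Step 2:** Put $\mathrm{test}(i,v)=\mathrm{ask}(i,v)\,g$. Consider the graph with nodes $\mathrm{open}_h$ and $\mathrm{closed}_h$, for $h\in[0:k]$, and the following labelled edges.

- (E1) For $h<k$, the string $\mathrm{set}(h+1,1)$ leads from $\mathrm{open}_h$ to $\mathrm{open}_{h+1}$.
- (E2) For each forbidden pair $((i,v),(j,v'))$, the string $\mathrm{test}(i,v)\,\mathrm{test}(j,v')$ leads from $\mathrm{open}_k$ to $\mathrm{closed}_k$.
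- (E3) For $h\ge1$ and $v\in[1:k-1]$, the string $\mathrm{test}(h,v)\,\mathrm{set}(h,v+1)$ leads from $\mathrm{closed}_h$ to $\mathrm{open}_h$.
- (E4) For $h\ge1$, the string $\mathrm{test}(h,k)$ leads from $\mathrm{closed}_h$ to $\mathrm{closed}_{h-1}$.

Let $Z_1$ be the set of labels of paths from $\mathrm{open}_0$ to $\mathrm{closed}_0$. It is nonempty and has an NFA of weight polynomial in $k$.

**Proposition IV.1:** There is an absolute constant $c_0$ such that the following hold.

1. If $\Phi$ is unsatisfiable, some $z_1\in Z_1$ is blocked by no DFA that accepts all of $L_1$.
2. If $\Phi$ is satisfiable, some DFA with at most $c_0k$ states accepts all of $L_1$, accepts every string containing $0$ or $1$, and blocks all of $Z_1$.

*Proof:* See Appendix C. ∎

### B. The second obstacle

**Step 3:** Let $\ell\ge2$ be even, let $t\ge1$, and put $m=t\ell$. We use the classical language $L_2=\Delta^*1\{0,1\}^{m-1}$. Let $B$ be the set of *blocks*, that is, strings in $\{0,1\}^\ell$ with exactly $\ell/2$ ones. Let
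$$Z_2=\{\theta_10\,\theta_20\cdots\theta_\ell0\mid \theta_i\in\{\varepsilon,g\},\text{ and exactly }\ell/2+1\text{ of the }\theta_i\text{ equal }g\}.$$
Take NFAs with
$$L_m(Y)=L_1\cup L_2,\qquad L_m(H)=Z_1B^+Z_2 .$$
The only part that depends on $t$ is the chain of $m$ states for $L_2$, each of which has $d(q)=1$. Thus $G(Y,H)$ has $n=m+n_0$ states, where $n_0$ is independent of $t$ and, for fixed $\ell$, polynomial in $k$.

**Example IV.1** Let $\ell=2$ and $t=1$. Then $B=\{01,10\}$ and $Z_2=\{g0g0\}$. The language $L_2$ forces a guard to allow the first $g$ after the block $10$, and the second $g$ after the block $01$. A guard that confuses the two blocks allows both.

**Proposition IV.2:** The pair $(Y,H)$ always has a guard. If $\Phi$ is satisfiable, it has one with at most $c_0k$ states. If $\Phi$ is unsatisfiable, every guard has at least $\binom{\ell}{\ell/2}^t$ states.

*Proof:* See Appendix D. ∎

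### C. The lower bounds

**Theorem IV.1:** For every $\alpha\in(0,1)$, it is NP-hard to distinguish
$$\mathrm{opt}\le n^\alpha\qquad\text{from}\qquad 2^{(1-\alpha)n}\le\mathrm{opt}\le2^n .$$
This holds for the alphabet and the supervisor $S_1$ of Section III-B, with $g$ unobservable.

*Proof:* Fix an even $\ell\ge2$ with $\log_2(\ell+1)\le\alpha\ell/2$. Then $\binom{\ell}{\ell/2}\ge2^\ell/(\ell+1)\ge2^{(1-\alpha/2)\ell}$. Given $\Phi$, choose $t$ polynomial in $k$ and large enough that
$$m\ge(1-\alpha/2)n,\qquad n^\alpha\ge c_0k,\qquad n\ge k^2 .$$
By Lemma III.2 and Proposition IV.2, the instance $(G(Y,H),S_1)$ is solvable, so $\mathrm{opt}\le2^n$ by Proposition III.1. If $\Phi$ is satisfiable, then $\mathrm{opt}\le c_0k\le n^\alpha$. Otherwise, $\mathrm{opt}\ge2^{(1-\alpha/2)m}\ge2^{(1-\alpha)n}$. Fact II.1 completes the proof. ∎

On solvable instances with $|Q_s|=1$, the constant answer $2^n$ approximates $\mathrm{opt}$ within $2^n$. Theorem IV.1, applied with $\alpha/2$, shows that the factor $2^{(1-\alpha)n}$ cannot be achieved in polynomial time unless P = NP.

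**Theorem IV.2:** Restrict Problem 1 to the alphabet and the supervisor $S_1$ of Section III-B, with $g$ unobservable.

1. Unless P = NP, it cannot be solved in time polynomial in $n$ and $\mathrm{opt}$.
2. Under ETH, there is $\delta>0$ such that, for every $c$, it cannot be solved in time $O(\mathrm{opt}^{\delta\,\mathrm{opt}}\,n^c)$.

*Proof:* Suppose that an algorithm has one of these time bounds, with $\delta=\delta_0/(4c_0)$ in the second case. Given $\Phi$, build the instance of Theorem IV.1 for $\alpha=1/2$. Run the algorithm for $T$ steps, where $T$ is its time bound with $c_0k$ in place of $\mathrm{opt}$. If $\Phi$ is satisfiable, the algorithm halts. Otherwise, its output has length at least $2^{n/2}\ge2^{k^2/2}$, which exceeds $T$ for large $k$, so it does not halt within $T$ steps.

This decides satisfiability. In the first case $T$ is polynomial in $k$, and in the second $T=O(k^{\delta_0k/3})$. Both contradict Fact II.1 under the respective assumption. ∎

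**Remark IV.1:** Theorem IV.2 does not require the output to be small. By Proposition III.1, finding an arbitrary obfuscated supervisor and finding a smallest one therefore have the same dependence $\mathrm{opt}^{\Theta(\mathrm{opt})}$ under ETH. The theorem does require an explicit automaton, as in [1]–[3]. It does not exclude running the observer online.

## V. Lower Bounds for Minimizing Obfuscated Supervisors

The results above leave open that a smallest solution could be computed in exponential time, for instance by reducing the observer. In this section, we rule this out unless EXPTIME = NEXPTIME, even when $g$ is observable.

### A. Completion numbers

A *local map* is a function $f:\{0,1\}^\lambda\to\{0,1,*\}^J$ in which each coordinate $f_j$ depends on at most eight input bits. It is given by listing these bits and a table for each $j$. Its arguments are called *records*. A point $\pi\in\{0,1\}^J$ *completes* $f(w)$ if $\pi_j=f_j(w)$ whenever $f_j(w)\ne*$. Let $\chi(f)$ be the least size of a set of points that contains a completion of $f(w)$ for every record $w$.

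**Example V.1** If the values of $f$ are $(0,*)$, $(*,0)$ and $(1,1)$, then $\chi(f)=2$. It is attained by the points $(0,0)$ and $(1,1)$.

**Proposition V.1:** For every $\mathcal L$ in NEXPTIME, there are a constant $\rho>1$ and a polynomial-time algorithm that maps each input $I$ to a local map $f$ and a positive integer $\kappa$, such that
$$I\in\mathcal L\ \Rightarrow\ \chi(f)\le\kappa,\qquad I\notin\mathcal L\ \Rightarrow\ \chi(f)\ge\rho\kappa .$$
One coordinate of $f$ is identically $0$.

*Proof:* See Appendix E. ∎

In the proof, a record names an edge of an exponentially large graph, and completing all records amounts to covering all edges by vertices. The difficulty is that no coordinate can check that a record really names an edge, since it can read only one clause of the certificate. We therefore attach many free bits to each clause, and hide them when the clause is false. Invalid records then expose fewer bits, and they need a negligible number of points.

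### B. Rewritable registers

Fix a local map $f$ and $t\ge1$. Consider $t$ initially empty registers on a ring, with a head on one of them. An *operation* is either the letter $a$, which advances the head, or a record $w\in\{0,1\}^\lambda$, which overwrites the register under the head. For $c\in\{0,1\}$, let $L^c$ consist of the strings $sb^j$ such that $s$ is a sequence of operations, $j\in[1:J]$, and after $s$ the register under the head holds a record $w$ with $f_j(w)=c$.

These two languages are disjoint. Let $\mathrm{sep}(f,t)$ be the least number of states of a DFA that accepts all of $L^1$ and none of $L^0$.

**Proposition V.2:** NFAs for $L^0$ and $L^1$ of weight $O(tJ(\lambda+J))$ can be constructed in time polynomial in $t$, $\lambda$ and $J$. Moreover,
$$\chi(f)^t\le\mathrm{sep}(f,t)\le(2^\lambda+J)\,\chi(f)^t .$$

*Proof:* See Appendix F. ∎

Covering numbers are not multiplicative under products in general. The lower bound holds here because any register can be rewritten at any time.

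### C. The lower bound

**Theorem V.1:** Problem 2 is NEXPTIME-complete. For every $\alpha\in(0,1)$, it is NEXPTIME-hard to distinguish
$$\mathrm{opt}\le K\qquad\text{from}\qquad 2^{n^{1-\alpha}}K<\mathrm{opt}\le2^n .$$
This holds for the alphabet and the supervisor $S_1$ of Section III-B, whether or not $g$ is observable.

*Proof:* Membership is in Proposition III.1. For hardness, take $\mathcal L$ in NEXPTIME and an input $I$. Let $f$, $\kappa$ and $\rho$ be as in Proposition V.1. Let $Y$ accept $L^1$, and let $H$ accept $L^0g$, which is nonempty because one coordinate of $f$ is zero. The guards for $(Y,H)$ are exactly the DFAs that accept all of $L^1$ and none of $L^0$. By Lemma III.2, $\mathrm{opt}=\mathrm{sep}(f,t)$. This is finite, and hence at most $2^n$.

We have $n\le tp$ for some $p$ polynomial in $|I|$. Choose $t$ polynomial in $|I|$ such that
$$t\log_2\rho>(tp)^{1-\alpha}+\log_2(2^\lambda+J),$$
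and put $K=(2^\lambda+J)\kappa^t$. This number has polynomially many bits. By Proposition V.2, if $I\in\mathcal L$ then $\mathrm{opt}\le K$. Otherwise, $\mathrm{opt}\ge\rho^t\kappa^t>2^{n^{1-\alpha}}K$. ∎

Since P ≠ NEXPTIME, no polynomial-time algorithm approximates $\mathrm{opt}$ within $2^{n^{1-\alpha}}$, and this needs no unproved assumption. Unless EXPTIME = NEXPTIME, no algorithm with running time $2^{\mathrm{poly}(n)}$ does so either. In particular, no such algorithm can always return an obfuscated supervisor whose size is within this factor of the optimum.

**Corollary V.1:** Given NFAs $A_1$ and $A_0$ over four letters and an integer $K$ in binary, it is NEXPTIME-complete to decide whether some DFA with at most $K$ states accepts all of $L_m(A_1)$ and none of $L_m(A_0)$.

*Proof:* Hardness was just shown, using $L^1$ and $L^0$. If a separating DFA exists, the subset automaton of $A_1$ is one. It therefore suffices to guess a DFA of at most exponential size and check it by two reachability tests. ∎

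## VI. Conclusions

We have determined limits on finding small obfuscated supervisors against covert actuator attackers. With one unobservable, non-attackable controllable event, the base of the ratio $2^n$ is optimal in polynomial time unless P = NP, and enumeration is optimal under ETH in the sense of Theorem IV.2. With or without such an event, minimization is NEXPTIME-complete and is equally hard to approximate within $2^{n^{1-\alpha}}$.

Two questions remain open. We do not know whether Theorem IV.1 holds when all non-attackable controllable events are observable. Nor do we know whether a ratio $2^{o(n)}$ is achievable in exponential time.

## Appendix A: Proof of Proposition III.1

For $o\in\Sigma_o^*$, consider the strings $s\in L(G\|S)$ with $P_{\Sigma_o}(s)=o$. Let $X(o)$ be the set of plant states that they reach. Let $E(o)$ be the set of events $\sigma$ such that $s\sigma\in L(G\|S)$ for one of them. Define $S_{min}$ to issue the command $\Sigma_{uc}\cup E(o)$ after observing $o$.

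If $X(o)\ne\varnothing$, all these strings take $S$ to the same state. This state and $X(o)$ determine $E(o)$ and the corresponding pair for each $o\sigma$. All observations with $X(o)=\varnothing$ can share one state. Thus $S_{min}$ has at most $|Q_s|(2^n-1)+1\le|Q_s|2^n$ states, and the subset construction computes it in the stated time.

Let $s\in L(G\|S)$, $s\sigma\in L(G)$ and $o=P_{\Sigma_o}(s)$. If $S$ enables $\sigma$ after $s$, then $\sigma\in E(o)$. Conversely, $S$ enables all of $\Sigma_{uc}\cup E(o)$ after $s$, because its state depends only on $o$. By induction, $L(G\|S_{min})=L(G\|S)$.

Now let $S'$ be any obfuscated supervisor. We show $L(S_{min}^+)\subseteq L(S'^+)$ by induction. Let $s$ lie in both languages and let $s\sigma\in L(S_{min}^+)$. If $\sigma\in\Sigma_{uc}\cup(\Sigma_{c,a}\cap\Sigma_{uo})$, then $s\sigma\in L(S'^+)$. Otherwise, $s'\sigma\in L(G\|S)=L(G\|S')$ for some $s'$ with the same observation as $s$. Since $S'^+$ is in the same state after $s$ and $s'$, again $s\sigma\in L(S'^+)$. By Lemma III.1, $S_{min}$ is resilient. This proves item 1.

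A candidate supervisor can be checked in polynomial time. Control equivalence is language equality of deterministic automata, and resilience is a reachability question by Lemma III.1. With a fixed initial state, there are at most $(j+1)^{j|\Sigma|}$ transition tables on $j$ states. Trying $j=1,2,\dots$ proves item 2. For Problem 2, guess and check a supervisor with at most $\min(K,|Q_s|2^n)$ states. ∎

## Appendix B: Proof of Lemma III.2

Write $G=G(Y,H)$. The construction has two properties.

- $L(G\|S_1)$ consists of the strings of $L(G)$ that do not contain $e$. In them, $g$ can occur only as the last event. The $\Delta$-projections of those that end in $g$ are exactly the strings of $L_m(Y)$.
- Erasing $e$ and $u$ from the strings that take $G$ into $Q_d$ gives exactly $L_m(H)$.

Let $M$ be a guard. Add a $u$-self-loop at every state and a $g$-self-loop at every accepting state. The result is a supervisor that always disables $e$. It is control equivalent to $S_1$ by the first property. Since $g$ is not attackable, it is resilient by the second property and Lemma III.1.

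Conversely, let $S'$ be an obfuscated supervisor. Its $\Delta$-transitions form a DFA $M$, since $\Delta\subseteq\Sigma_{uc}$. Let a state of $M$ be accepting when $S'$ defines $g$ there. Control equivalence and the first property give $L_m(Y)\subseteq L_m(M)$.

Suppose that $M$ does not block some $z\in L_m(H)$, and let $s$ be a string of $G$ that reaches $Q_d$ and erases to $z$. In $S'^+$, the events $e$ and $u$ are self-loops at every state. By hypothesis, each $g$ in $s$ is unobservable or is the last event. So before each event of $s$, the automaton $S'^+$ is in the state that $M$ reaches on the $\Delta$-projection so far. Every $g$ in $s$ is therefore defined, and $s\in L(S'^+)$. This contradicts Lemma III.1. Hence $M$ is a guard. Both conversions preserve the number of states. ∎

## Appendix C: Proof of Proposition IV.1

*1) $\Phi$ is unsatisfiable.* We prove the following by downward induction on $h$. From $\mathrm{open}_h$, with $x_1,\dots,x_h$ nonzero, there is a path to $\mathrm{closed}_h$ on which every ask is true and $x_1,\dots,x_h$ do not change.

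For $h=k$, the assignment $x$ contains a forbidden pair, and we take the corresponding edge (E2). For $h<k$, take (E1), which sets $x_{h+1}=1$, and use the hypothesis to reach $\mathrm{closed}_{h+1}$. While $x_{h+1}=v<k$, take (E3) with this $v$ and use the hypothesis again. When $x_{h+1}=k$, take (E4).

The case $h=0$ gives $z_1\in Z_1$ in which every ask is true. Every prefix $z'g$ of $z_1$ has $P_\Delta(z')\in L_1$, as required.

*2) $\Phi$ is satisfied by $\tau$.* We first describe the DFA at the boundaries between instructions. There it holds a pointer $p\in[1:k+1]$, initially $1$, or it is in an absorbing accepting state $\bot$.

- On $\mathrm{set}(i,v)$, the pointer is unchanged if $i>p$, or if $i=p$ and $v<\tau_p$. It becomes $p+1$ if $i=p$ and $v=\tau_p$. In all other cases the DFA enters $\bot$.
- On $\mathrm{ask}(i,v)$, the pointer is unchanged. The string read so far is rejected exactly when $i=p$ and $v\ge\tau_p$, or when $p=k+1$ and $v\ne\tau_i$.

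The letters $0$ and $1$ lead from every state to $\bot$.

*The DFA accepts all of $L_1$.* Outside $\bot$, we have $x_i=\tau_i$ for all $i<p$, and $x_p<\tau_p$ if $p\le k$. This holds initially, and each rule preserves it. In particular, when the pointer advances from $p<k$, the instruction has just cleared $x_{p+1}$. Hence a rejected ask is never true.

*The DFA blocks all of $Z_1$.* Consider a path from $\mathrm{open}_0$ on which no ask is rejected. We claim that $\bot$ is not entered, that $p\le h+1$ at $\mathrm{open}_h$, and that $p\le h$ at $\mathrm{closed}_h$. This holds at the start, and we check each type of edge.

- (E1) The index is $h+1\ge p$ and the value is $1\le\tau_{h+1}$. So $\bot$ is avoided, and the new pointer is at most $h+2$.
- (E2) If $p=k+1$, one of the two asks is rejected, because $\tau$ contains no forbidden pair. So $p\le k$.
- (E3) If $p<h$, the pointer is unchanged. If $p=h$, then $v<\tau_h$, since the ask was not rejected. So $v+1\le\tau_h$, the state $\bot$ is avoided, and the new pointer is at most $h+1$.
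- (E4) If $p=h$, the ask is rejected, because $k\ge\tau_h$. So $p\le h-1$.

Since $p\ge1$, such a path never reaches $\mathrm{closed}_0$.

*The DFA needs $O(k)$ states.* It consists of one counter modulo $k+1$ and a constant number of flags. At a boundary, the counter holds $p$. The flags record the type of the instruction, the current field, whether $p=k+1$, and the results of the comparisons below.

In the first two fields, each $a$ decrements the counter. The first decrement that produces $0$ is the $p$-th. So at the end of the first field, the flags tell whether $i<p$, $i=p$ or $i>p$. The two fields contain $k+1$ letters $a$ in total, so after them the counter again holds $p$.

If $p\le k$ and $i\ne p$, the rules do not depend on $v$. The DFA keeps the counter and skips the remaining fields.

Otherwise, $p$ equals $i$ or $k+1$, and a flag tells which. The counter is now free. The DFA resets it and counts the third field, obtaining $i$. On the closing $b$, it replaces $i$ by $\tau_i$. In the fourth field, it counts down and records whether $v<\tau_i$, $v=\tau_i$ or $v>\tau_i$. It then resets the counter and counts the fifth field, recovering $i$. The flags determine acceptance, and whether the next pointer is $i$, $i+1$ or $k+1$, or $\bot$ is entered.

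Transitions on $a$ and $b$ that no instruction sequence uses are chosen arbitrarily. ∎

## Appendix D: Proof of Proposition IV.2

Let $z_1\in Z_1$, $w\in B^+$ and $i\in[1:\ell]$. Consider
$$s_i=P_\Delta(z_1)\,w\,0^{i-1},$$
which is the observation just before $\theta_i$ in a string of $z_1wZ_2$. It is not in $L_1$, since it contains a binary letter. If $w$ has fewer than $t$ blocks, then $s_i$ has fewer than $m$ binary letters, so $s_i\notin L_2$. If $w$ has at least $t$ blocks, then
$$s_i\in L_2\iff\text{the }t\text{-th last block of }w\text{ has a }1\text{ in position }i. \tag{1}$$
In either case, at most $\ell/2$ of the $s_i$ lie in $L_1\cup L_2$. A string of $Z_2$ contains $\ell/2+1$ events $g$. Hence a DFA that accepts exactly $L_1\cup L_2$ is a guard.

If $\Phi$ is satisfiable, the DFA of Proposition IV.1 is a guard. It accepts all of $L_1\cup L_2$, and it blocks a prefix of every string of $L_m(H)$.

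Let $\Phi$ be unsatisfiable, and take $z_1$ from Proposition IV.1. Suppose that a guard $M$ has fewer than $|B|^t$ states. Then there are distinct $w,w'\in B^t$ such that $P_\Delta(z_1)w$ and $P_\Delta(z_1)w'$ lead to the same state. Say that $w$ and $w'$ differ in the $j$-th block. At least $\ell/2+1$ positions carry a $1$ in one of these two blocks. Choose $z_2\in Z_2$ whose events $g$ all stand at such positions, and choose any $w''\in B^{j-1}$.

In $ww''$ and $w'w''$, the $j$-th block is the $t$-th last. Let $\theta_i=g$ in $z_2$. By (1), one of the strings $P_\Delta(z_1)ww''0^{i-1}$ and $P_\Delta(z_1)w'w''0^{i-1}$ lies in $L_2$. They lead to the same state, so $M$ accepts both. Since $M$ does not block $z_1$ either, it does not block $z_1ww''z_2\in L_m(H)$. This is a contradiction. ∎

## Appendix E: Proof of Proposition V.1

**Step 1 (A graph):** Take the verifier of Fact II.2 and put $\eta=2^{-\nu}$. We use the consistency graph of Feige et al. [17]. A vertex of $V=\{0,1\}^{r+\nu}$ is a random string together with answers to its $\nu$ queries. It has a loop if the verifier rejects these answers, or if they give two values to one proof position. Two distinct vertices are adjacent if they give different values to some position.

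An independent set contains no looped vertex and at most one vertex for each random string. Its answers extend to a proof that is accepted on all its random strings. Conversely, the accepting runs on any proof form an independent set. Thus the minimum size of a vertex cover is at most $(1-\eta)|V|$ if $I\in\mathcal L$, and at least $(1-\eta/2)|V|$ otherwise.

Replace each vertex by $D=2^{9+2\nu}|V|$ copies. Identify the set of all copies with $\{0,1\}^N$, where $2^N=D|V|$. Let $E$ be the set of ordered pairs $(x,x')$ of copies whose originals are adjacent, or are equal and looped. Membership in $E$ is decidable in time polynomial in $|I|$. By the Cook–Levin construction, we can compute a 3-CNF formula $\psi(x,x',z)$ with $C\ge1$ clauses such that
$$(x,x')\in E\iff\psi(x,x',z)\text{ holds for some }z .$$

**Step 2 (The local map):** Put $R=N+\lceil\log_2C\rceil$. A record is a tuple $(x,x',z,y)$ with $y\in\{0,1\}^{C\times R}$. The map $f$ has two groups of coordinates.

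1. There is a coordinate for each Boolean function $\varphi$ on $\{0,1\}^N$ that depends on at most four bits. Its value is $\varphi(x)$ if $\varphi(x)=\varphi(x')$, and $*$ otherwise.
2. There is a coordinate for each clause $c$ and each $i\in[1:R]$. Its value is $y_{c,i}$ if $(x,x',z)$ satisfies $c$, and $*$ otherwise.

There are $O(N^4)+CR$ coordinates, and each depends on at most eight bits. The function $\varphi=0$ gives a coordinate that is identically $0$. Put
$$\kappa=(1-7\eta/8)\,2^{N+CR},\qquad\rho=1+\eta/4 .$$
Since $N\ge\nu+3$, the number $\kappa$ is an integer and $\eta2^N/8\ge1$.

**Step 3 (The case $I\in\mathcal L$):** The copies of a minimum vertex cover form a set $W$ that meets every pair in $E$, with $|W|\le(1-\eta)2^N$. Write $\pi(x,y)=((\varphi(x))_\varphi,\,y)$. Both $\pi(x,y)$ and $\pi(x',y)$ complete $f(x,x',z,y)$. So the $|W|2^{CR}$ points $\pi(x,y)$ with $x\in W$ suffice for all records that satisfy $\psi$.

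If a record falsifies a clause $c$, its value is completed by $\pi(x,\bar y)$, where $\bar y$ is $y$ with row $c$ set to zero. There are at most $C\,2^N2^{(C-1)R}\le2^{CR}$ points of this kind. Hence
$$\chi(f)\le\big((1-\eta)2^N+1\big)2^{CR}\le\kappa .$$

**Step 4 (The case $I\notin\mathcal L$):** Let $\Pi$ contain a completion of every value of $f$. Fix $y$, and let $\Pi_y$ consist of the points of $\Pi$ whose second group of coordinates equals $y$. We show that
$$|\Pi_y|\ge(1-5\eta/8)2^N. \tag{2}$$
We may assume $|\Pi_y|\le2^N$. For each $(x,x')\in E$, choose a $z$ that satisfies $\psi$, and assign the pair to a point of $\Pi$ that completes $f(x,x',z,y)$. All clauses are true, so this point lies in $\Pi_y$.

Suppose that two pairs $(x,x')$ and $(\hat x,\hat x')$ have no copy in common. Choose at most four bit positions that together distinguish each of $x,x'$ from each of $\hat x,\hat x'$. Some function $\varphi$ of these positions is $0$ on $x,x'$ and $1$ on $\hat x,\hat x'$. Hence the two pairs are assigned to different points.

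The pairs assigned to one point thus form a pairwise intersecting family of sets of size at most two. Such a family has a common element, or it consists of the three sides of a triangle. In the latter case it accounts for at most six ordered pairs. Let $W$ contain one common element from each nonempty family of the first kind. Then $|W|\le|\Pi_y|$, and at most $6\cdot2^N$ pairs of $E$ avoid $W$.

Call a vertex of $V$ *heavy* if fewer than $\eta D/8$ of its copies lie outside $W$. If an edge or a loop had no heavy endpoint, the number of pairs in $E$ that avoid $W$ would be at least
$$(\eta D/8)^2=8D|V|=8\cdot2^N,$$
which is impossible. So the heavy vertices form a vertex cover, and
$$|W|\ge(1-\eta/8)D\cdot(1-\eta/2)|V|\ge(1-5\eta/8)2^N .$$
This proves (2). Summing over $y$ gives $\chi(f)\ge(1-5\eta/8)2^{N+CR}\ge\rho\kappa$. ∎

## Appendix F: Proof of Proposition V.2

*The NFAs.* The NFA for $L^c$ first skips complete operations. At an operation boundary, it guesses $j$ and guesses that the next record is the last one written into the register that will be queried. It reads this record, stores the at most eight bits that $f_j$ needs, and continues only if $f_j$ has the value $c$. From then on, it counts the letters $a$ modulo $t$ and admits complete records only when the count is nonzero. Finally, at count zero, it reads $b^j$. There are $O(tJ(\lambda+J))$ states. Only the state at which the guess is made is nondeterministic, and it has $d(q)\le J+1$.

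*The upper bound.* Fix a set of $\chi(f)$ points that contains a completion of every value of $f$. The DFA stores one such point for each register, listed from the head onwards. Empty registers hold an arbitrary one. It also stores either the proper prefix of the record being read, or the number $j\in[1:J]$ of letters $b$ read so far. When a record $w$ ends, the first point is replaced by a completion of $f(w)$. The letter $a$ rotates the list. After $b^j$, the DFA accepts iff coordinate $j$ of the first point is $1$. With a sink for malformed strings, there are at most $(2^\lambda-1+J)\chi(f)^t+1$ states.

*The lower bound.* A *$t$-register memory* is a complete deterministic finite machine with an initial state, input letters $(i,w)\in[1:t]\times\{0,1\}^\lambda$, and outputs $o_1(q),\dots,o_t(q)\in\{0,1\}^J$ at each state $q$. It must satisfy the following condition. If an input sequence leads to $q$, and its last letter with index $i$ is $(i,w)$, then $o_i(q)$ completes $f(w)$.

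A DFA that accepts all of $L^1$ and none of $L^0$ gives such a memory on the same states. Let $(i,w)$ act as the string $a^iwa^{t-i}$. Let coordinate $j$ of $o_i(q)$ be $1$ iff $a^ib^j$ is accepted from $q$. It therefore suffices to prove that every $t$-register memory has at least $\chi(f)^t$ states. We use induction on $t$. The case $t=0$ is trivial.

Let $t\ge1$, and discard the unreachable states. Consider the graph formed by the transitions on the letters $(t,w)$ only. Let $U_1,\dots,U_p$ be its bottom strongly connected components, and fix a representative in each.

Take any $q\in U_l$. For every record $w$, the $(t,w)$-successor of $q$ lies in $U_l$, and its output $o_t$ completes $f(w)$. Hence $|U_l|\ge\chi(f)$.

From every state $q$, some sequence of letters with index $t$ leads to a representative. Fix one such representative and call it $\mathrm{rep}(q)$. Define a new machine on the $p$ representatives. Its initial state is $\mathrm{rep}$ of the old initial state. On a letter $(i,w)$ with $i<t$, it takes the old transition and then applies $\mathrm{rep}$. It keeps the outputs $o_1,\dots,o_{t-1}$.

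Every run of the new machine is a run of the old one with additional letters of index $t$ inserted. These insertions do not change the last letter of any index $i<t$. So the new machine is a $(t-1)$-register memory, and $p\ge\chi(f)^{t-1}$. Since the components are disjoint, the old machine has at least $p\,\chi(f)\ge\chi(f)^t$ states. ∎
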